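# Validity of nonstationary multivariate Gneiting-type covariances: a short proof by shearing

Claude

*Autonomous unpublished manuscript*

## Abstract

Allard, Benoit and Obakrim (2025) introduced a class of multivariate space-time covariance functions whose anisotropy, Gaussian scale mixture and cross-correlations vary with the variable, the location and the time. We give a short proof that this class is positive semidefinite. We assume positive definite anisotropy matrices, a pseudo-variogram, and mixing weights that are products of square-integrable functions. This includes the geometric means of probability densities used by these authors.

The proof rests on one observation: the pseudo-variogram can be absorbed into larger anisotropy matrices by a shear. On any finite set of variables and sites, the model then takes the purely spatial form of Paciorek and Schervish in a higher dimension, and a single convolution of Gaussian densities writes its quadratic form as an integral of squares. The argument needs no Fourier transform, no auxiliary Gaussian process, and neither Schoenberg's theorem on exponentials nor the Schur product theorem.

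**Keywords:** Gneiting class; nonstationary covariance; pseudo-variogram; Gaussian mixture; latent dimensions; kernel convolution

## 1 Introduction

Gaussian random fields are a standard description of environmental variables observed in space and time. Such a field is specified by its mean and its covariance function, and the latter must be positive semidefinite. Checking this property is the main obstacle when a model combines several variables, space-time interaction and nonstationarity.

Two constructions are widely used. In the nonseparable model of Gneiting (2002), the spatial range increases with the time lag. This model was extended to several variables by means of pseudo-variograms (Allard et al., 2022; Dörr and Schlather, 2023). In the nonstationary spatial model of Paciorek and Schervish (2006), which builds on Higdon et al. (1999), each site has its own anisotropy matrix. Stein (2005) let the scale mixture vary as well, and Kleiber and Nychka (2012) treated several variables. Theorem 3 of Allard, Benoit and Obakrim (2025), hereafter ABO, merges the two constructions.

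The proof in ABO computes the covariance of a cosine wave with random scale, frequency, amplitude and phase, modulated by a Gaussian temporal process. It goes through importance weights, trigonometric identities and two Gaussian Fourier transforms. A shorter route, the shortest earlier one that we know, follows Gneiting (2002): take a Fourier transform in space, then apply the theorem of Schoenberg (1938) to the exponential of the variogram at each frequency. It is used in Schlather (2010, Theorem 5 and Remark 10) and Dörr and Schlather (2023, Proposition 4.6), and is developed for matrix-valued kernels on abstract sets by Menegatto and Oliveira (2021). More recently, Alegría (2026) obtained nonstationary covariances on linear networks by averaging convolutions of one-dimensional Gaussian densities whose centers form a Gaussian process.

All these arguments treat the variogram by a dedicated analytic or probabilistic step. Our aim is to show that this step can be replaced by the parallelogram identity. What is then left is the convolution formula already used in the purely spatial case. The theorem itself is not new, and our contribution is this reduction, which we have not found in the literature. We only consider validity: the simulation algorithms of ABO are not part of their Theorem 3 and are not examined here.

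Section 2 fixes the notation. Section 3 gives the matrix identity and the theorem, and explains how the statement in ABO follows. Section 4 compares the argument with earlier ones. The theorem is proved in Appendix A, using only Eq. (1) and Lemma 1.

## 2 Reminders on covariances, Gaussian kernels and pseudo-variograms

Vectors are columns, $A^\top$ is the transpose of $A$, $|A|$ is its determinant, and $I_k$ is the identity matrix of order $k$. Positive definite matrices are understood to be symmetric.

### 2.1 Matrix-valued covariance functions

We consider $p$ variables on $\mathbb R^d\times\mathbb R$. A *label* is a pair $a=(i,x)$ made of a variable $i\in\{1,\dots,p\}$ and a site $x=(s,t)$. Its spatial coordinate is denoted $s_a$. For $a=(i,x_1)$ and $b=(j,x_2)$, we abbreviate $C_{ij}(x_1,x_2)$ to $C_{ab}$. The matrix-valued function $C$ is positive semidefinite, or *valid*, if $C_{ab}=C_{ba}$ and $\sum_{a,b}c_ac_bC_{ab}\ge0$ for every finite family of labels and all real numbers $c_a$.

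### 2.2 Gaussian kernels

For a positive definite matrix $A$ of any order $k$, set

$$G(h;A)=|A|^{-1/2}\exp(-h^\top A^{-1}h),\qquad h\in\mathbb R^k .$$

The function $\pi^{-k/2}G(\cdot\,;A)$ is even, and it is the density of $\mathcal N_k(0,A/2)$. Convolving two Gaussian densities adds their covariance matrices, so that

$$G\Big(z_1-z_2;\frac{A_1+A_2}{2}\Big)=\pi^{-k/2}\int_{\mathbb R^k}G(z-z_1;A_1/2)\,G(z-z_2;A_2/2)\,dz. \tag{1}$$

This is the formula behind the model of Paciorek and Schervish (2006). It is the only integral evaluated in our proof.

### 2.3 Pseudo-variograms

We call $\gamma$ a *pseudo-variogram* if there are real random variables $W_a$, one for each label, with square-integrable differences and

$$\gamma_{ab}=\tfrac12\operatorname{Var}(W_a-W_b). \tag{2}$$

No stationarity or Gaussianity is required. ABO use the stationary case $\gamma_{ij}(u)=\frac12\operatorname{Var}\big(W_i(t)-W_j(t+u)\big)$, evaluated at $u=t_1-t_2$. It is of the form (2), with $W_{(i,(s,t))}=W_i(-t)$.

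## 3 Nonstationary multivariate spatio-temporal covariances

### 3.1 Averages of sheared anisotropy matrices

For a positive definite $d\times d$ matrix $A$ and any $d\times m$ matrix $B$, define

$$M(A,B)=\begin{pmatrix}A+BB^\top&B\\B^\top&I_m\end{pmatrix}.$$

When $m=1$, this is the matrix that Calvo and Oller (1990) associate with a Gaussian distribution of mean $B$ and covariance $A$. The following lemma says that $B$ has no effect on lags in $\mathbb R^d$, but that it reappears as a variogram term when two such matrices are averaged.

**Lemma 1.** *(i) The matrix $M(A,B)$ is positive definite, $|M(A,B)|=|A|$, and*

$$z^\top M(A,B)^{-1}z=h^\top A^{-1}h\qquad\text{for } z=(h,0)\in\mathbb R^d\times\mathbb R^m .$$

*(ii) For any two pairs $(A_1,B_1)$ and $(A_2,B_2)$ of the same sizes,*

$$\frac{M(A_1,B_1)+M(A_2,B_2)}2=M\Big(\frac{A_1+A_2}2+\frac{(B_1-B_2)(B_1-B_2)^\top}4,\ \frac{B_1+B_2}2\Big).$$

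**Proof:** (i) We have

$$M(A,B)=T\begin{pmatrix}A&0\\0&I_m\end{pmatrix}T^\top,\qquad T=\begin{pmatrix}I_d&B\\0&I_m\end{pmatrix},$$

and the shear $T$ has determinant 1 and fixes $z$.

(ii) Only the upper left blocks need comparing. They agree by the parallelogram identity

$$2B_1B_1^\top+2B_2B_2^\top=(B_1-B_2)(B_1-B_2)^\top+(B_1+B_2)(B_1+B_2)^\top.\qquad\square$$

**Example 1 (Quadratic variogram).** *Take $d=m=1$, $A=1$ and $B=2t$. The matrices*

$$M_t=\begin{pmatrix}1+4t^2&2t\\2t&1\end{pmatrix}$$

*all have determinant 1, whereas $|(M_{t_1}+M_{t_2})/2|=1+(t_1-t_2)^2$. Averaging them thus produces Gneiting's term $1+\gamma(t_1-t_2)$ for $\gamma(u)=u^2$.*

### 3.2 The general result

**Theorem 1.** *Let $\gamma$ be a pseudo-variogram as in (2), and let $\mu$ be a nonnegative measure on $[0,\infty)$. For each label $a$, let $\Sigma_a$ be a positive definite $d\times d$ matrix, $v_a$ a vector of $\mathbb R^p$, and $q_a$ a real function in $L^2(\mu)$. Define*

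$$\sigma_{ab}=v_a^\top v_b,\qquad \Lambda_{ab}=\frac{\Sigma_a+\Sigma_b}2+\gamma_{ab}I_d,\qquad \phi_{ab}(r)=\int e^{-\xi r^2}q_a(\xi)q_b(\xi)\,d\mu(\xi).$$

*Then the matrix-valued function*

$$C_{ab}=|\Sigma_a|^{1/4}|\Sigma_b|^{1/4}\,\frac{\sigma_{ab}}{|\Lambda_{ab}|^{1/2}}\ \phi_{ab}\big(\|\Lambda_{ab}^{-1/2}(s_a-s_b)\|\big) \tag{3}$$

*is positive semidefinite.*

The proof is in Appendix A. We make three comments on the statement.

First, it contains Theorem 3 of ABO. For $a=(i,x)$, let $\Sigma_a=\Sigma_{ii,x}$, and let $v_a^\top$ be the $i$th row of their matrix $L_x$, so that $\sigma_{ab}=(L_{x_1}L_{x_2}^\top)_{ij}$. Let $\mu$ be the Lebesgue measure and $q_a=\sqrt{f_a}$, where $f_a=f(\cdot\,;\theta_{i,x})$ is their mixing density. Then (3) is their Eq. (32), and the choice $\Sigma_a=I_d$ gives their Eq. (31). The densities need not belong to an exponential family.

Second, the definition of $\phi$ displayed in ABO has $f(r;\cdot)$ in place of $f(\xi;\cdot)$ and omits the square root. Their proof, Eq. (45), and their Example 9 both use $\sqrt{f_a(\xi)f_b(\xi)}$, which is the reading adopted above. The version without the square root is also covered whenever it has finite variances, by taking $q_a=f_a$.

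Third, $\sqrt{f_af_b}$ must not be renormalized. In an exponential family, it is a constant multiple of the density whose natural parameter is the average of those of $f_a$ and $f_b$. This constant is part of $\phi_{ab}$, as Examples 2 and 3 illustrate.

**Example 2 (Gneiting–Matérn covariance).** *Let $f_a(\xi)=(\kappa_a^2/4)^{\nu_a}\Gamma(\nu_a)^{-1}\xi^{-1-\nu_a}e^{-\kappa_a^2/(4\xi)}$ with $\kappa_a,\nu_a>0$. Put $2\nu_{ab}=\nu_a+\nu_b$ and $2\kappa_{ab}^2=\kappa_a^2+\kappa_b^2$. The classical integral representation of the Bessel function $K_\nu$ gives, for $q_a=\sqrt{f_a}$,*

$$\phi_{ab}(r)=\frac{\Gamma(\nu_{ab})}{\sqrt{\Gamma(\nu_a)\Gamma(\nu_b)}}\ \frac{\kappa_a^{\nu_a}\kappa_b^{\nu_b}}{\kappa_{ab}^{2\nu_{ab}}}\ \cdot\ \frac{(\kappa_{ab}r)^{\nu_{ab}}K_{\nu_{ab}}(\kappa_{ab}r)}{2^{\nu_{ab}-1}\Gamma(\nu_{ab})}.$$

*Then (3) is the model in Eq. (35) of ABO.*

**Example 3 (The constant cannot be dropped).** *Take $p=2$, $\gamma=0$, $\Sigma_a=I_d$ and $\sigma_{ab}=1$, with Gamma densities of unit scale and shapes 1 and 3. Renormalizing $\sqrt{f_1f_2}$ would give $C_{11}=\rho$, $C_{12}=C_{21}=\rho^2$ and $C_{22}=\rho^3$, where $\rho=(1+\|s_1-s_2\|^2)^{-1}$. At two sites at unit distance, the coefficients $(1,-1)$ and $(-1,1)$ would yield the quadratic form $-2(\frac12-\frac24+\frac18)=-\frac14<0$.*

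### 3.3 Two by-products of the proof

For any $n$ labels, Appendix A constructs positive definite matrices $M_a$ of order $N=d(n+1)$. With $z_a=(s_a,0)\in\mathbb R^N$ and $M_{ab}=(M_a+M_b)/2$, Eq. (6) and Lemma 1(i) give

$$C_{ab}=|M_a|^{1/4}|M_b|^{1/4}\,\frac{\sigma_{ab}}{|M_{ab}|^{1/2}}\ \phi_{ab}\big(\|M_{ab}^{-1/2}(z_a-z_b)\|\big). \tag{4}$$

This is the purely spatial Paciorek–Schervish form, with one anisotropy matrix per label. The pseudo-variogram no longer appears.

The proof also applies when the $W_a$ in (2) take values in $\mathbb R^d$ and $\gamma_{ab}I_d$ is replaced by $\frac12\operatorname{Cov}(W_a-W_b)$. It suffices to take for $B_1,\dots,B_n$ the successive blocks of $d$ rows of $(2R)^{1/2}$, where $R$ is now the covariance matrix of the stacked vectors $W_a-W_1$.

## 4 Discussion

The Fourier route recalled in the Introduction would prove Theorem 1 from

$$G(h;\Lambda_{ab})=\pi^{-d/2}\int_{\mathbb R^d}e^{2\mathrm i\,\omega^\top h}\,e^{-\omega^\top\Sigma_a\omega/2}\,e^{-\omega^\top\Sigma_b\omega/2}\,e^{-\|\omega\|^2\gamma_{ab}}\,d\omega .$$

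It is brief once one grants that the last factor is positive semidefinite. That fact is Schoenberg's theorem, whose usual proofs rely on the Schur product theorem and a power series, or on the characteristic function of a Gaussian process, as in ABO. The route thus needs one Gaussian integral for space and a second positivity argument for time. Our proof needs only the Gaussian integral. Time is handled by Lemma 1, which involves no limit, no expectation and no complex number, and the order of integration is never exchanged.

Several ingredients are borrowed. Eq. (1) and the product weights $q_aq_b$ come from Paciorek and Schervish (2006) and Stein (2005). The representation of a variogram by squared Euclidean distances is classical (Schoenberg, 1938), although here it only amounts to taking the square root of a covariance matrix. Extra dimensions were used by Apanasovich and Genton (2010) and Bornn et al. (2012), who place the variables or the sites at latent coordinates. In (4), the latent coordinates are all zero and the information is carried by the anisotropy matrices.

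The closest earlier argument is that of Alegría (2026), which concerns a scalar $\Lambda_{ab}$ with no spatial lag. To see the link, write $z=(y,u)$. The function $g_{a,\xi}$ of Appendix A is then proportional to $G(y-\sqrt\xi s_a-B_au;\Sigma_a/2)\,e^{-2\|u\|^2}$. Integrating over $y$ and then over $u$ gives an average of convolutions with Gaussian displacements $B_au$. This is Alegría's device, and it is related to the random advection of Cox and Isham (1988). Lemma 1 makes the separate averaging step unnecessary, and it yields the identity (4) between the spatio-temporal and the spatial model.

## A Proof of Theorem 1

Clearly $C_{ab}=C_{ba}$. Fix $n$ labels, numbered $1,\dots,n$, and real numbers $c_1,\dots,c_n$.

Let $R$ be the covariance matrix of $(W_a-W_1)_{a=1}^n$, and let $w_1,\dots,w_n$ be the rows of $(2R)^{1/2}$. Then $\|w_a-w_b\|^2=2\operatorname{Var}(W_a-W_b)=4\gamma_{ab}$. The $d\times nd$ block-diagonal matrices $B_a=\operatorname{diag}(w_a,\dots,w_a)$ therefore satisfy

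$$\tfrac14(B_a-B_b)(B_a-B_b)^\top=\gamma_{ab}I_d. \tag{5}$$

Set $N=d+nd$, $M_a=M(\Sigma_a,B_a)$ and $z_a=(s_a,0)\in\mathbb R^N$. By (5) and Lemma 1(ii),

$$\frac{M_a+M_b}2=M\Big(\Lambda_{ab},\frac{B_a+B_b}2\Big). \tag{6}$$

For $\xi\ge0$, write $g_{a,\xi}(z)=G(z-\sqrt\xi\,z_a;M_a/2)$. Lemma 1(i) and then Eq. (1) give

$$G\big(\sqrt\xi\,(s_a-s_b);\Lambda_{ab}\big)=G\Big(\sqrt\xi\,(z_a-z_b);\frac{M_a+M_b}2\Big)=\pi^{-N/2}\int_{\mathbb R^N}g_{a,\xi}(z)\,g_{b,\xi}(z)\,dz .$$

By (3), $C_{ab}$ is the $\mu$-integral of the left-hand side multiplied by $|\Sigma_a|^{1/4}|\Sigma_b|^{1/4}\,v_a^\top v_b\,q_a(\xi)q_b(\xi)$. This integral converges absolutely, because the left-hand side is at most $|\Lambda_{ab}|^{-1/2}$ and $q_a,q_b\in L^2(\mu)$. Summing over $a$ and $b$, we obtain

$$\sum_{a,b=1}^nc_ac_bC_{ab}=\pi^{-N/2}\int\!\!\int_{\mathbb R^N}\Big\|\sum_{a=1}^nc_a|\Sigma_a|^{1/4}q_a(\xi)\,g_{a,\xi}(z)\,v_a\Big\|^2dz\,d\mu(\xi)\ \ge\ 0.\qquad\square$$
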